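\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\CVaR}{\mathsf{CVaR}}
\newcommand{\VaR}{\mathsf{VaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}

\title{A Short Regret Analysis for\\ Risk-Aware Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the logarithmic regret bound of Ayyagari and Dukkipati for maximizing the Conditional Value-at-Risk ($\CVaR$) in combinatorial semi-bandits with bounded rewards. The existing analysis shows that a confidence band contains an entire distribution function, using the Dvoretzky--Kiefer--Wolfowitz inequality. We observe that only the length of the set on which the band fails matters, and that a binomial tail bound controls its expectation. The proof takes about a page and also covers the discretized algorithm. It improves the leading factor from $L^3/\alpha^4$ to $L/\alpha^2$, where $L$ is the largest size of a super arm and $\alpha$ is the risk level. We also show that the companion bound for Gaussian rewards is false as stated, and prove a corrected version.
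\end{abstract}

\section{INTRODUCTION}

In a stochastic multi-armed bandit, an agent learns about unknown reward distributions by sampling them, and pays for every poor choice it makes along the way. In the combinatorial version, a choice is a set of arms, called a super arm, such as the edges of a route through a network. Feedback is semi-bandit when the agent sees the separate reward of each arm it has used.

A route that is good on average can still be unacceptable on its bad days. The Conditional Value-at-Risk at level $\alpha$ expresses this concern by averaging only the lowest $\alpha$-fraction of outcomes. Unlike the mean, it is not additive, so the $\CVaR$ of a super arm depends on the full distributions of its arms.

\citet{AD21} introduced the combinatorial semi-bandit problem with this objective. Their main result, Theorem~2 of their paper, is a logarithmic regret bound for the algorithm $\CVaR_\alpha$-SDCB, valid for arbitrary reward distributions on $[0,1]$. Their Theorem~3 extends it to a discretized algorithm, and their Theorem~1 concerns a separate algorithm for Gaussian rewards.\footnote{All our statements about that work refer to the arXiv version of December 2021.}

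We reprove both results on bounded rewards, for the same algorithms and with smaller bounds. The main point is that the estimated distributions need not be shown to dominate the true ones. If a confidence band fails on a set of length $b$, the resulting error in the $\CVaR$ of any super arm is at most $b/\alpha$, and the expectation of $b$ can be bounded one point at a time. The whole proof is in Appendix~\ref{app:bounded}. The only result it quotes is Hoeffding's inequality for coin tosses. The Gaussian statement turns out to be false, so for it we give a counterexample and a repair.

\section{RELATED WORK}

For linear rewards, \citet{KWAS15} obtained tight regret bounds by classifying each round according to how many of the chosen arms are undersampled, at infinitely many scales. \citet{WC17} replaced this classification by a short argument that they call reverse amortization. Our Lemma~\ref{lem:count} is their argument with an additive error term, and we include its proof. Their regret theorems do not cover $\CVaR$, because they require an objective determined by the means of the arms.

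\citet{CHLLLL16} introduced the SDCB (Stochastically Dominant Confidence Bound) algorithm, which lowers each empirical distribution function by a confidence radius. They analyzed it for expectations of monotone reward functions by combining the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, in the sharp form of \citet{Massart90}, with the classification of \citet{KWAS15}. \citet{TKDB19} used the same kind of shift for $\CVaR$ bandits without combinatorial structure.

The closest work is that of \citet{AD21}, whose proof is the only one of their theorem that we know. It follows \citet{CHLLLL16} and adds a continuity estimate for $\CVaR$ from \citet{CMZ18}.

\citet{BP19} derived concentration bounds for $\CVaR$ from its Lipschitz continuity in the Wasserstein distance. Our Lemma~\ref{lem:cvar} is a one-sided form of this known property, written for sums. Bounding an expected Wasserstein distance by integrating pointwise estimates is also classical; see \citet{BL19}. Our contribution is to apply this device to the failures of the confidence band, which removes uniform concentration from the regret analysis.

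More recently, \citet{HSJ27} proved logarithmic regret for shortest paths with bounded costs under a mean--standard-deviation objective. That objective agrees with $\CVaR$ for Gaussian distributions, but not in general.

\section{PROBLEM FORMULATION}

There are $K$ arms and a family $\mathcal{A}$ of nonempty subsets of $[K]$, the super arms, which together cover $[K]$. Let $L=\max_{a\in\mathcal{A}}|a|$. Arm $i$ has a sequence of rewards with distribution function $F_i$, and all rewards are independent. (In the bounded case, \citet{AD21} express independence across arms by defining the law of a super arm as a convolution.) At time $t$ the agent picks $a_t\in\mathcal{A}$, observes the next reward of every $i\in a_t$, and earns their sum. We write $n_{i,t}$ for the number of observations of arm $i$ before time $t$.

For $p,\alpha\in(0,1)$ and an integrable random variable $X$, set
\[
\VaR_p(X)=\inf\{x:\Prob(X\le x)\ge p\},
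\qquad
\CVaR_\alpha(X)=\frac1\alpha\int_0^\alpha \VaR_p(X)\,dp .
\]
Given distribution functions $G=(G_1,\dots,G_K)$, let $\rho_a(G)$ be the $\CVaR_\alpha$ of $\sum_{i\in a}X_i$, where the $X_i\sim G_i$ are independent. Fix a super arm $a^*$ that maximizes $\rho_a(F)$. The gaps and the regret are
\[
\Delta_a=\rho_{a^*}(F)-\rho_a(F),
\qquad
\Reg(T)=\E\sum_{t=1}^T\Delta_{a_t}.
\]
Let $a_B$ be the union of the super arms with positive gap, and define
\[
\Delta_{max}=\max_{a}\Delta_a,
\qquad
\Delta_{i,min}=\min\{\Delta_a: i\in a,\ \Delta_a>0\}\quad(i\in a_B),
\qquad
\Gamma=\sum_{i\in a_B}\frac1{\Delta_{i,min}} .
\]
Logarithms are natural, and $x^+=\max\{x,0\}$.

\section{ALGORITHMS}

The three algorithms below are those of \citet{AD21}. We recall each one and then state what we prove about it.

\subsection{Bounded rewards}

Suppose that all rewards lie in $[0,1]$. Algorithm~\ref{alg:sdcb} takes some mass from the bottom of each empirical distribution, places it at $1$, and acts as though the resulting distributions were correct.

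\begin{algorithm}[ht]
\begin{algorithmic}
\State Observe every arm at least once, using at most $K$ rounds
\For{each later time $t$}
  \For{each arm $i$}
    \State $\hat F_i\gets$ empirical distribution function of its $n_{i,t}$ observations
    \State $r_i\gets\sqrt{3\log t/(2n_{i,t})}$
    \State $\tilde F_i(x)\gets(\hat F_i(x)-r_i)^+$ for $x<1$, and $\tilde F_i(x)\gets1$ for $x\ge1$
  \EndFor
  \State Play any $a_t\in\mathcal{A}$ that maximizes $\rho_a(\tilde F)$
\EndFor
\end{algorithmic}
\caption{$\CVaR_\alpha$-SDCB}
\label{alg:sdcb}
\end{algorithm}

\begin{theorem}\label{thm:bounded}
For every $\alpha\in(0,1)$ and $T\ge1$, $\CVaR_\alpha$-SDCB has
\[
\Reg(T)\le 36\,\frac{L}{\alpha^2}\log T\sum_{i\in a_B}\frac1{\Delta_{i,min}}+K\Delta_{max}.
\]
\end{theorem}

Since $L\ge1$ and $\alpha<1$, this implies Theorem~2 of \citet{AD21}, namely
\[
\Reg(T)\le C\,\frac{L^3}{\alpha^4}\log T\sum_{i\in a_B}\frac1{\Delta_{i,min}}+\Big(1+\frac{\pi^2}3\Big)K\Delta_{max},
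\]
with the absolute constant $C=36$.

\subsection{Discretized algorithm}

The variant D-$\CVaR_\alpha$-SDCB makes convolutions cheaper by working on a grid of width $\epsilon=\alpha/((L+1)T)$. It maximizes $\rho_a(F')$ in place of $\rho_a(\tilde F)$, where $F_i'$ is the distribution function of $\epsilon\lceil X/\epsilon\rceil$ for $X\sim\tilde F_i$.

\begin{theorem}\label{thm:discrete}
For every $\alpha\in(0,1)$ and $T\ge1$, D-$\CVaR_\alpha$-SDCB has
\[
\Reg(T)\le 2+36\,\frac{L}{\alpha^2}\log T\sum_{i\in a_B}\frac1{\Delta_{i,min}}+K\Delta_{max}.
\]
\end{theorem}

This implies Theorem~3 of \citet{AD21}, whose bound is that of their Theorem~2 plus $2$.

\subsection{Gaussian rewards}

Now let arm $i$ have law $\mathcal N(\mu_i,\sigma_i^2)$, where $N<\sigma_i<M$ for known $M,N>0$. Put $\kappa=\varphi(\Phi^{-1}(\alpha))/\alpha$, with $\varphi$ and $\Phi$ the standard normal density and distribution function. Then $\rho_a(F)=\sum_{i\in a}\mu_i-\kappa(\sum_{i\in a}\sigma_i^2)^{1/2}$.

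The algorithm $\CVaR_\alpha$-CUCB-G first observes every arm at least twice, using at most $2K$ rounds. At each later time $t$ it takes the sample means $\hat\mu_i$ and unbiased sample variances $\hat s_i^2$, and computes
\begin{gather*}
\ell_t=2(L+1)\log(t-1),\qquad u_i=\frac{\ell_t}{n_{i,t}-1},\qquad D_i=M^2\sqrt{u_i+u_i^2},\\
\tilde\mu_i=\hat\mu_i+M\sqrt{2\ell_t/n_{i,t}},\qquad \tilde s_i^2=\max\{\hat s_i^2-D_i,\,N^2\}.
\end{gather*}
It plays a super arm with the largest index $\sum_{i\in a}\tilde\mu_i-\kappa(\sum_{i\in a}\tilde s_i^2)^{1/2}$. Theorem~1 of \citet{AD21} asserts a regret bound that is $O(\log T)$ on every fixed instance. The width $D_i$ is too small for this to hold.

\begin{theorem}\label{thm:gaussian}
\textup{(i)} There are a risk level $\alpha$ and an instance with $K=2$ and $L=1$ on which $\CVaR_\alpha$-CUCB-G has $\Reg(T)\ge T^{1/50}$ for all large $T$.

\textup{(ii)} If the width is changed to $D_i=2M^2(\sqrt{u_i}+u_i)$, then on every instance
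\[
\Reg(T)\le 64M^2\Big(1+\frac{2\kappa M}{N}\Big)^2L(L+1)\log T\sum_{i\in a_B}\frac1{\Delta_{i,min}}+(2K+2)\Delta_{max}.
\]
\end{theorem}

\section{DISCUSSION}

The original proof for bounded rewards has four stages. It uses the DKW inequality to isolate an event on which every confidence band holds everywhere. It carries the bands through a convolution. It converts them into a $\CVaR$ estimate by means of a quoted nonlinear modulus of continuity. Finally, it counts rounds using two infinite sequences of constants and an ordering of the gaps at each arm.

The tools of \citet{BP19} and \citet{WC17} can shorten the later stages, but a proof assembled in that way still rests on the DKW inequality, its deepest ingredient. Our proof drops that ingredient along with the event it defines. The one-round estimate \eqref{eq:round} holds on every sample path, and its error term is handled by exchanging an expectation and an integral. Rounding errors fit into the same term, so discretization needs no separate case analysis.

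Theorem~\ref{thm:gaussian} plays no part in the proofs for bounded rewards. Its counterexample uses an extremely small $\alpha$, so it refutes the general statement without saying how the algorithm behaves at customary risk levels. Part~(ii) is a replacement for the original claim and does not imply it: the width is different, and the bound is quadratic in $\kappa$ where the original is linear.

\section{CONCLUSION}

The regret bound for $\CVaR_\alpha$-SDCB follows from a quantile coupling, a binomial tail bound and one integral. The same argument handles discretization and saves a factor $L^2/\alpha^2$ in the leading term. Its counting step also gives logarithmic regret for Gaussian rewards once the variance interval is widened.

\begin{thebibliography}{99}

\bibitem[Ayyagari and Dukkipati(2021)]{AD21}
R.~S. Ayyagari (Shaarad A.~R.) and A.~Dukkipati.
Risk-aware algorithms for combinatorial semi-bandits.
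arXiv:2112.01141, 2021.

\bibitem[Bhat and Prashanth(2019)]{BP19}
S.~P. Bhat and L.~A. Prashanth.
Concentration of risk measures: A Wasserstein distance approach.
In \emph{NeurIPS}, 2019.

\bibitem[Bobkov and Ledoux(2019)]{BL19}
S.~Bobkov and M.~Ledoux.
One-dimensional empirical measures, order statistics, and Kantorovich transport distances.
\emph{Memoirs of the AMS}, 261(1259), 2019.

\bibitem[Cassel et~al.(2018)]{CMZ18}
A.~Cassel, S.~Mannor, and A.~Zeevi.
A general approach to multi-armed bandits under risk criteria.
In \emph{COLT}, 2018.

\bibitem[Chen et~al.(2016)]{CHLLLL16}
W.~Chen, W.~Hu, F.~Li, J.~Li, Y.~Liu, and P.~Lu.
Combinatorial multi-armed bandit with general reward functions.
In \emph{NIPS}, 2016. arXiv:1610.06603.

\bibitem[Dembo and Zeitouni(1998)]{DZ98}
A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}.
Springer, second edition, 1998.

\bibitem[Hoeffding(1963)]{Hoeffding63}
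W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hu et~al.(2027)]{HSJ27}
H.~Hu, S.~Samaranayake, and H.~Jiang.
Online learning of reliable shortest paths: A combinatorial bandit approach.
arXiv:2612.46123, 2027.

\bibitem[Kveton et~al.(2015)]{KWAS15}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{AISTATS}, 2015. arXiv:1410.0949.

\bibitem[Laurent and Massart(2000)]{LM00}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28:1302--1338, 2000.

\bibitem[Massart(1990)]{Massart90}
P.~Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality.
\emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Tamkin et~al.(2019)]{TKDB19}
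A.~Tamkin, R.~Keramati, C.~Dann, and E.~Brunskill.
Distributionally-aware exploration for CVaR bandits.
In \emph{NeurIPS Workshop on Safety and Robustness in Decision Making}, 2019.

\bibitem[Wang and Chen(2017)]{WC17}
Q.~Wang and W.~Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications.
In \emph{NIPS}, 2017. arXiv:1703.01610.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

\subsection{Two inequalities}

\begin{lemma}\label{lem:cvar}
If $G_i$ and $H_i$ are distribution functions of laws on $[0,1]$, then for every super arm $a$,
\[
\rho_a(G)-\rho_a(H)\le\frac1\alpha\sum_{i\in a}\int_0^1\big(H_i(x)-G_i(x)\big)^+dx .
\]
\end{lemma}

\begin{proof}
Take independent $U_i$ uniform on $(0,1)$, and let $X_i\sim G_i$ and $Y_i\sim H_i$ be the $U_i$-quantiles of $G_i$ and $H_i$. Let $X$, $Y$ and $Z$ be the sums over $i\in a$ of $X_i$, $Y_i$ and $\max\{X_i,Y_i\}$. Every quantile of $Z$ is at least the corresponding quantiles of both $X$ and $Y$, so
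\begin{align*}
\int_0^\alpha\big(\VaR_p(X)-\VaR_p(Y)\big)\,dp
&\le\int_0^1\big(\VaR_p(Z)-\VaR_p(Y)\big)\,dp\\
&=\E[Z-Y]=\sum_{i\in a}\int_0^1\Prob(Y_i\le x<X_i)\,dx .
\end{align*}
The event $Y_i\le x<X_i$ is $G_i(x)<U_i\le H_i(x)$, which has probability $(H_i(x)-G_i(x))^+$.
\end{proof}

The second inequality is the reverse amortization of \citet{WC17}.

\begin{lemma}\label{lem:count}
Let $c>0$ and $e_t\ge0$. Suppose that every arm has been observed by time $t_0$, and that $\Delta_{a_t}\le e_t+\sum_{i\in a_t}c/\sqrt{n_{i,t}}$ for $t_0<t\le T$. Then
\[
\sum_{t_0<t\le T}\Delta_{a_t}\le 4c^2L\Gamma+2\sum_{t_0<t\le T}e_t .
\]
\end{lemma}

\begin{proof}
If $\Delta_{a_t}>0$, then $a_t\subseteq a_B$ and $\Delta_{a_t}\ge\sum_{i\in a_t}\Delta_{i,min}/L$. Subtracting this from twice the hypothesis gives
\[
\Delta_{a_t}\le2e_t+\sum_{i\in a_t}g_i(n_{i,t}),
\qquad\text{where}\quad
g_i(s)=\Big(\frac{2c}{\sqrt s}-\frac{\Delta_{i,min}}L\Big)^+ .
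\]
The counter of arm $i$ increases whenever $i\in a_t$, so each term $g_i(n)$ occurs in at most one round. Since $g_i$ is nonincreasing, $\sum_{n\ge1}g_i(n)\le\int_0^\infty g_i(s)\,ds=4c^2L/\Delta_{i,min}$.
\end{proof}

\subsection{Regret}

We may assume that $T>K$ and $a_B\neq\emptyset$, since otherwise $\Reg(T)\le K\Delta_{max}$. At a time $t$ with $K<t\le T$, let $b_{i,t}$ be the Lebesgue measure of
\[
\{x\in[0,1):|\hat F_i(x)-F_i(x)|>r_i\}.
\]
On this set $|F_i-\tilde F_i|\le1$, and on the rest of $[0,1)$ we have $0\le F_i-\tilde F_i\le2r_i$. The choice of $a_t$ gives $\rho_{a^*}(\tilde F)\le\rho_{a_t}(\tilde F)$, so by Lemma~\ref{lem:cvar},
\begin{equation}\label{eq:round}
\Delta_{a_t}
\le\big[\rho_{a^*}(F)-\rho_{a^*}(\tilde F)\big]+\big[\rho_{a_t}(\tilde F)-\rho_{a_t}(F)\big]
\le\frac1\alpha\sum_{i\in a^*}b_{i,t}+\frac1\alpha\sum_{i\in a_t}(2r_i+b_{i,t}).
\end{equation}
Thus Lemma~\ref{lem:count} applies on every sample path, with
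\[
t_0=K,\qquad c=\frac{\sqrt{6\log T}}\alpha,\qquad e_t=\frac2\alpha\sum_{i=1}^K b_{i,t}.
\]

The average of $n$ independent Bernoulli variables differs from its mean by more than $r$ with probability at most $2e^{-2nr^2}$ \citep{Hoeffding63}. For a fixed $x$, a union bound over the at most $t-1$ possible values of $n_{i,t}$ therefore gives
\[
\Prob\big(|\hat F_i(x)-F_i(x)|>r_i\big)\le(t-1)\cdot2t^{-3}\le 2t^{-2}.
\]
Integrating over $x$ yields $\E b_{i,t}\le2t^{-2}$, and hence $\sum_{t}\E e_t\le(4K/\alpha)\sum_{t>K}t^{-2}\le4/\alpha$. The first $K$ rounds cost at most $K\Delta_{max}$, so
\[
\Reg(T)\le K\Delta_{max}+\frac{24L\Gamma\log T}{\alpha^2}+\frac8\alpha .
\]
Every gap is at most $L$, so $L\Gamma\ge1$. Also $12\log T\ge12\log2>8$. The last term is therefore at most $12L\Gamma\log T/\alpha^2$. \qed

\section{Proof of Theorem \ref{thm:discrete}}

Rounding up increases a sum of at most $L$ variables by an amount in $[0,L\epsilon]$. The same is then true of each of its quantiles, and so of its $\CVaR$. Consequently
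\[
\rho_{a^*}(\tilde F)\le\rho_{a^*}(F')\le\rho_{a_t}(F')\le\rho_{a_t}(\tilde F)+L\epsilon .
\]
Hence \eqref{eq:round} holds with $L\epsilon$ added to its upper bounds. Add $L\epsilon$ to $e_t$ in Appendix~\ref{app:bounded}. By Lemma~\ref{lem:count}, the regret bound grows by at most $2TL\epsilon\le2$. \qed

\section{Proof of Theorem \ref{thm:gaussian}}

\subsection{Counterexample}

As $\alpha$ ranges over $(0,1)$, $\kappa$ takes every positive value. Choose $\alpha$ so that $\kappa=1000$. Let $\mathcal{A}=\{\{1\},\{2\}\}$, with laws $\mathcal N(0,1)$ and $\mathcal N(-1001,\sigma^2)$, and let $M^2=1.01$ and $N=\sigma/2$, for a $\sigma\in(0,1)$ chosen below. Arm~1 is optimal, and arm~2 has gap greater than $1$.

Write the rewards of arm~2 as $-1001+\sigma Z_j$. Let $m_n$ and $v_n$ be the sample mean and sample variance of $Z_1,\dots,Z_n$. By the strong law of large numbers,
\[
W=\sup_{n\ge2}\big(|m_n|+1000\max\{\sqrt{v_n},1/2\}\big)
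\]
is almost surely finite, and its law does not depend on $\sigma$. The index of arm~2 is always at least $-1001-\sigma W$. Fix $\sigma$ so small that $E_2=\{\sigma W\le1\}$ has probability at least $1/2$.

For large $T$, put $k=\lceil32\log T\rceil$. Let $E_1$ be the event that the first $k+1$ rewards of arm~1 have sample mean at most $0$ and sample variance at least $1.39$. Suppose that $E_1$ holds and that $n_{1,t}=k+1$ at a time $t\le T$. Then $u_1\le1/8$, so
\[
\tilde\mu_1\le M/2<1,
\qquad
\tilde s_1^2\ge1.39-1.01\cdot\tfrac38>1.005^2 .
\]
The index of arm~1 is then below $-1004$, whereas on $E_2$ the index of arm~2 is at least $-1002$. On $E_1\cap E_2$, arm~1 is therefore played at most $k+1$ times up to time $T$.

The events $E_1$ and $E_2$ are independent, and so are the sample mean and sample variance of a Gaussian sample. It follows that
\[
\Reg(T)\ge\tfrac14\,(T-k-1)\,\Prob(\chi_k^2\ge1.39k).
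\]
Cram\'er's theorem \citep[Section~2.2]{DZ98} gives $k^{-1}\log\Prob(\chi^2_k\ge yk)\to-(y-1-\log y)/2$ for each $y>1$. The probability above is thus $T^{-\theta+o(1)}$, with $\theta=16(0.39-\log1.39)<0.972$. This proves (i).

\subsection{Regret with the corrected width}

Lemma~1 of \citet{LM00} implies that $\Prob(|\chi_k^2-k|>2\sqrt{kx}+2x)\le2e^{-x}$ for $x>0$. Together with the Gaussian tail bound, this shows that for a fixed sample size $n\ge2$, each of
\[
|\hat\mu_i-\mu_i|\le M\sqrt{2\ell_t/n},
\qquad
|\hat s_i^2-\sigma_i^2|\le D_i
\]
fails with probability at most $2e^{-\ell_t}\le2(t-1)^{-4}$. For $t>2K$, let $B_t$ be the event that one of them fails for some arm at time $t$. A union bound over arms and sample sizes gives
\[
\sum_{t>2K}\Prob(B_t)\le4K\sum_{s\ge2K}s^{-3}\le 4K\Big(\frac1{8K^3}+\frac1{8K^2}\Big)\le1 .
\]
Outside $B_t$ we have
\[
0\le\tilde\mu_i-\mu_i\le2M\sqrt{\frac{2\ell_t}{n_{i,t}}},
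\qquad
0\le\sigma_i^2-\tilde s_i^2\le\min\{2D_i,M^2\}\le8M^2\sqrt{u_i}\le8M^2\sqrt{\frac{2\ell_t}{n_{i,t}}},
\]
where the minimum is bounded through its first entry if $u_i\le1$ and through its second otherwise. The square root has slope at most $1/(2N)$ on $[N^2,\infty)$. So, outside $B_t$ and for $t\le T$, the index of each super arm $a$ lies between $\rho_a(F)$ and $\rho_a(F)+\sum_{i\in a}c/\sqrt{n_{i,t}}$, where
\[
c=4M\Big(1+\frac{2\kappa M}N\Big)\sqrt{(L+1)\log T}.
\]
Since $a_t$ maximizes the index, Lemma~\ref{lem:count} applies with $t_0=2K$ and $e_t=\Delta_{max}\mathbf 1_{B_t}$. Taking expectations and adding $2K\Delta_{max}$ for the first $2K$ rounds proves (ii). \qed

\end{document}
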